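# What the Ranks of Products Retain: Reconstruction and Asymptotic Sufficiency in High-Dimensional Covariance Change Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu, Shu, Chen and Yang orient the weights of their covariance change point statistic by ranking, for each pair of coordinates, the products of the centered observations. This paper asks how much information those ranks discard. We consider $n$ observations in dimension $p$, with $n$ and $p$ polynomially related, whose data matrix is a sub-Gaussian matrix plus independent Gaussian noise. Up to row signs, column scales and one common power, the ranks determine every centered entry to within $(np)^{-1}\exp\{C\sqrt{\log(np)}\}$. This bound on the set of matrices with the same ranks is sharp apart from the value of $C$. If $p\ge n^{1+\zeta}$ for a fixed $\zeta>0$, the ranks are asymptotically equivalent, in Le Cam's sense and over the whole model, to the standardized data up to a global sign. If $p\le n^{1-\zeta}$, they are not. We also show that the original rank rule can converge to the wrong sign of a covariance change for Gaussian data, and we give a consistent rule based on the same ranks.

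*Key words and phrases:* Asymptotic equivalence; Covariance change point; High-dimensional data; Ordinal reconstruction; Ranks.

## 1. Introduction

Change point analysis goes back to Page (1954), and changes in covariance are now among its main subjects. A common approach applies a CUSUM statistic to the products of pairs of coordinates. Aue et al. (2009) developed it in fixed dimension. Localization in high dimensions has been studied by Wang et al. (2021), Dette et al. (2022) and Kaul et al. (2023), among others.

Xu et al. (to appear) added a new ingredient. Their weights need the direction in which each covariance entry moves, and they estimate it from the ranks of the corresponding products. This produces $p(p+1)/2$ rankings of the $n$ observations.

The information in ranks has mostly been studied for the ranks of single coordinates. Klaassen and Wellner (1997), Hoff et al. (2014) and Segers et al. (2014) obtained information bounds and efficient estimators for Gaussian copulas. These results are local and concern a fixed dimension. Dehling et al. (2017) used such ranks to test for a change in dependence.

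A separate literature recovers numbers from comparisons. Luce and Tukey (1964) showed that an ordering of sums determines its summands up to affine maps, provided the domain is rich enough. For finitely many points and comparisons of distances, Kleindessner and von Luxburg (2014) proved consistency, and Arias-Castro (2017) bounded the error by a multiple of the largest gap in the sample. Ellenberg and Jain (2019) obtained nearly optimal worst-case rates on the line. They also raised the question of whether the set of consistent configurations is round or pointed.

Neither line of work says what the ranks of products retain. Each ranking locates a typical product only to within a spacing of order $1/n$. However, all the rankings come from the same $np$ numbers, so they constrain one another.

This paper makes three contributions. The positive results assume that the data are sub-Gaussian with an independent Gaussian component, and that $n$ and $p$ are polynomially related.

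First, we determine how precisely the ranks fix the data, modulo their evident symmetries. The answer is $(np)^{-1}\exp\{\Theta(\sqrt{\log(np)})\}$, which is finer than the spacing of a single ranking by a factor of almost $p$.

Second, we prove that the ranks are asymptotically sufficient for the standardized data, up to a global sign, when $p\ge n^{1+\zeta}$, and not when $p\le n^{1-\zeta}$. Unlike the efficiency results above, this equivalence is global and holds over a nonparametric class. In the first regime, every change point procedure that is invariant under shifts, coordinate scalings and a global sign can be reproduced from the ranks.

Third, we find the limit of the sign statistic of Xu et al. for Gaussian data. Its sign can be wrong, but a different function of the same ranks recovers the signs of all changes larger than a constant times $\sqrt{\log(np)/n}$.

Section 2 defines the rank array and the procedures. Section 3 states the results, and Section 4 concludes. Complete proofs follow in the Supplementary Materials.

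**Notations.** Write $N=np$, $L=\sqrt{\log N}$ and $\psi_\gamma(x)=\operatorname{sgn}(x)|x|^\gamma$, applied entrywise to matrices. The norms $\|\cdot\|_\infty$, $\|\cdot\|_F$ and $\|\cdot\|$ are the largest absolute entry, the Frobenius norm and the spectral norm. Positive constants $c,C$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-q})$ for every fixed $q$, uniformly over the laws and indices concerned.

## 2. Methodology

Let $X$ be the $n\times p$ data matrix and $\dot X$ its version with centered columns. The standardized data are
$$S_{ia}=\dot X_{ia}/\hat\sigma_a,\qquad \hat\sigma_a^2=n^{-1}\sum_i\dot X_{ia}^2 .$$
In the *change point model*, the rows are independent with a common mean. Their covariance is $\Sigma_1$ up to time $k_0=\lfloor r_0n\rfloor$ and $\Sigma_2$ afterwards, where $r_0\in(0,1)$ is fixed.

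### 2.1 The rank array

For an $n\times p$ matrix $Y$, let $\mathcal R(Y)$ list the ranks of $Y_{1a}Y_{1b},\dots,Y_{na}Y_{nb}$ for every $b\le a$. Equivalently, $\mathcal R(Y)$ records all the signs
$$\operatorname{sgn}(Y_{ia}Y_{ib}-Y_{ja}Y_{jb}).$$
Put $R=\mathcal R(\dot X)=\mathcal R(S)$. The sign statistic of Xu et al. is
$$s^*_{ab}=\sum_i\alpha_i\operatorname{Rank}(\dot X_{ia}\dot X_{ib}),\qquad 
\alpha_i=\sum_{k=1}^{n-1}\sqrt{\frac{k(n-k)}n}\Big\{\frac{\mathbb I(i\le k)}k-\frac{\mathbb I(i>k)}{n-k}\Big\}.$$

The rank array is unchanged by the group $\mathcal G$ of maps
$$Y_{ia}\mapsto \xi_i\lambda_a\psi_\gamma(Y_{ia}),\qquad \xi_i=\pm1,\quad\lambda_a>0,\quad\gamma>0. \tag{2.1}$$
We measure the remaining ambiguity by
$$\mathcal D=\sup_{Y:\ \mathcal R(Y)=R}\ \inf_{g\in\mathcal G}\|gY-\dot X\|_\infty .$$

### 2.2 Selection of the power and the signs

A power other than $\gamma=1$ changes the frequency of entries near zero. We use this to calibrate $\gamma$.

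Let $n_1=\lfloor n/4\rfloor$, and let $Q_Y$ be the empirical quantile function of the ratios
$$|Y_{ia}|\big/\max_{j\le n_1}|Y_{ja}|,\qquad n_1<i\le2n_1,\quad a\le p.$$
For a fixed integer $r\ge1$, put $q=N^{-1/(2r+1)}$ and
$$\mathcal I_r(Y)=\frac{\sum_{l=0}^r(-1)^l\binom rl\log Q_Y\{(l+1)q\}}{\sum_{l=0}^r(-1)^l\binom rl\log(l+1)}.$$
The denominator is nonzero because the $r$th derivative of the logarithm has constant sign. The map (2.1) multiplies $\mathcal I_r$ by $\gamma$.

Given $R$, select any $Y$ with $\mathcal R(Y)=R$. Let $\hat S$ be $\psi_{1/\mathcal I_r(Y)}(Y)$ with its columns rescaled to length $\sqrt n$, and define
$$\hat s_{ab}=\operatorname{sgn}\sum_i\alpha_i\hat S_{ia}\hat S_{ib}.$$

### 2.3 Regenerating a sample

The following randomized procedure uses only $R$.

1. Select a matrix $\check S$ with centered columns of length $\sqrt n$ such that $\mathcal R(\check S)=R$ and $\mathcal I_1(\check S)\in[2/3,3/2]$.
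2. Add independent $N(0,s^2)$ noise to its entries, with $s=p^{-1/3}n^{-1/6}$, and standardize the columns again.
3. Multiply the whole matrix by a fair random sign, and call the result $S^{\mathrm{reg}}$.

In both procedures, an arbitrary value is returned if a step is undefined.

**Remark 1.** Selecting a matrix with given ranks is a polynomial feasibility problem. The procedures show what information is present, and we make no claim about their computational cost.

## 3. Asymptotic Properties

**Assumption 1.** There are fixed $M,\kappa>0$ such that the following hold.

(a) *Sub-Gaussian data with a Gaussian component:* $X=\mathbf 1_n\mu^\top+B+Z$, where $Z$ has independent $N(0,1)$ entries, $B$ is independent of $Z$, and
$$\mathbb E\exp\{\operatorname{tr}(T^\top B)\}\le\exp(M\|T\|_F^2/2)\quad\text{for all }T\in\mathbb R^{n\times p}. \tag{3.1}$$

(b) *Polynomial growth:* $\min(n,p)\ge N^\kappa$.

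Since $R$ and $S$ do not depend on the column scales, part (a) need only hold in some choice of units. It covers independent Gaussian rows whose covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$, with any number of changes. It also allows non-Gaussian and serially dependent data. It is stronger than the coordinatewise tail condition of Xu et al.

Constants may depend on $M$, $\kappa$, $r$ and $r_0$, and limits are taken as $N\to\infty$. The first result does not need Assumption 1.

**Proposition 1.** *Consider the Gaussian change point model and a pair $a\ne b$. Suppose that the $2\times2$ blocks of $\Sigma_1,\Sigma_2$ on $\{a,b\}$ are fixed, with determinants $D_1,D_2>0$. Then*
$$n^{-5/2}s^*_{ab}\xrightarrow{\ p\ }w_1(\Sigma_{1,ab}-\Sigma_{2,ab})+w_2\Big(\frac{\Sigma_{1,ab}}{D_1}-\frac{\Sigma_{2,ab}}{D_2}\Big),$$
*where $w_1,w_2>0$ depend continuously on the blocks. For a nonempty open set of blocks, $s^*_{ab}$ and $\Sigma_{1,ab}-\Sigma_{2,ab}$ have opposite signs with probability tending to one.*

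The rank rule therefore mixes the change in covariance with the change in the inverse of the $2\times2$ block. It need not deliver the sign agreement assumed in Theorem 1 of Xu et al., although this does not make their location estimator inconsistent. The next two theorems show that the missing information is still in the ranks.

**Theorem 1.** *Under Assumption 1, with probability tending to one,*
$$\frac{\exp\{c\sqrt{\log(np)}\}}{np}\le\mathcal D\le\frac{\exp\{C\sqrt{\log(np)}\}}{np}.$$
*The upper bound holds w.o.p.*

Each entry takes part in about $np$ comparisons, which explains the factor $1/(np)$. The other factor comes from joint movements. An entry can move further if its three partners in each near tie move by a third as much, their partners by a ninth, and so on. This can continue for order $\sqrt{\log N}$ generations.

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $r\ge1/(2\kappa)$.*

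(a) *Products: w.o.p.,*
$$\max_{i,a,b}|\hat S_{ia}\hat S_{ib}-S_{ia}S_{ib}|\le e^{CL}N^{-r/(2r+1)}=o(n^{-1/2}).$$

(b) *Signs: in the change point model, with probability tending to one, $\hat s_{ab}=\operatorname{sgn}(\Sigma_{1,ab}-\Sigma_{2,ab})$ simultaneously for all entries with $|\Sigma_{1,ab}-\Sigma_{2,ab}|\ge C\sqrt{\log(np)/n}$.*

Thus every segment average of standardized products is recovered with an error of smaller order than $n^{-1/2}$. For large $p$, the whole statistical experiment is recovered. Let $S^\pm$ be $S$ multiplied by an independent fair sign, and let $d_{\rm TV}$ denote the total variation distance between laws.

**Theorem 3.** *Fix $\zeta>0$, and let $\mathcal P$ be the class of laws satisfying Assumption 1.*

(a) *Equivalence: if $p\ge n^{1+\zeta}$, then*
$$\sup_{\mathcal P}d_{\rm TV}(S^{\rm reg},S^\pm)\le e^{CL}(n/p)^{1/6}\to0.$$

(b) *Non-equivalence: if $p\le n^{1-\zeta}$, then $\mathcal P$ contains two laws for which the distance between the two distributions of $R$ tends to zero, while that between the two distributions of $S^\pm$ stays bounded away from zero.*

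Since $R$ is a function of $S^\pm$, part (a) says that the Le Cam distance between the two experiments vanishes. Take any test, confidence set or location estimator that is computed from $S$ and unaffected by a global sign. Applied to $S^{\rm reg}$, it becomes a randomized rank procedure with the same distribution up to $o(1)$. Its size, power, coverage and probability of exact localization are preserved.

The threshold comes from centering. When $p$ is large, the $p$ equations $\sum_i\dot X_{ia}=0$ determine the power and the relative row signs in (2.1). When $p$ is small, the row signs can hide information. The example in part (b) is a small random mean shift, so the exponent one is shown to be sharp for $\mathcal P$, and not for each of its submodels.

## 4. Conclusions

Under Assumption 1, ranking all products of coordinates loses very little. The ranks determine the data to a precision close to $1/(np)$ modulo (2.1), and they are asymptotically sufficient for $S^\pm$ when $p$ exceeds $n$ by a power. The sign error in Proposition 1 comes from treating each ranking separately and linearly.

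Several questions remain open: the constant in the exponent of Theorem 1, the equivalence when $p$ is comparable to $n$, the extension to heavy tails, and the finite-sample behavior of the procedures.

## Supplementary Materials

Throughout, $N$ is large and $H=\log N$. A *cell* is a position $(i,a)$. For a vector $h$ indexed by cells, put
$$\ell_{ia,jb}(h)=h_{ia}+h_{ib}-h_{ja}-h_{jb}.$$

We use the following elementary fact. Suppose that $|\lambda\psi_\gamma(y)-y|\le t\le H^{-3}$ at one point of $[0.4,1.1]$ and at one point of $[1.9,3]$. Taking logarithms gives $|\log\lambda|+|\gamma-1|\le Ct$. Hence
$$|\lambda\psi_\gamma(y)-y|\le CH^2t\quad\text{for all }|y|\le2H. \tag{S.1}$$

### S1. Lemmas

Put $\eta=e^{-c_0L}$ with $c_0=1/\{4(M+1)\}$, and put $K=\sqrt{12(M+1)}$. Call a matrix *regular* if its entries are at most $H/2$ in absolute value and, in each row and each column:

- at most a fraction $\eta$ of the absolute entries exceed $\sqrt L$;
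- at most a fraction $1/10$ of the absolute entries exceed $K$.

**Lemma 1.** *Suppose that Assumption 1 holds.*

(a) *A matrix satisfying (3.1) with constant $M+1$, with both dimensions between $N^{\kappa/2}$ and $N$, is regular w.o.p. This applies to the centered matrix $\dot B$.*

(b) *The restriction of $\dot X$ to a fixed set of at most $3n/4$ rows has the law of $B'+Z'/2$. Here $Z'$ has independent $N(0,1)$ entries, and $B'$ is independent of $Z'$ and satisfies (3.1) with constant $M+1$.*

(c) *W.o.p., $\|\dot X\|_\infty\le H$ and $c\le\hat\sigma_a\le H$ for all $a$. Within a fixed set of at least $n/5$ rows, w.o.p. each column of $\dot X$ has at least $cn$ entries in each of $[1/2,1]$ and $[2,e]$.*

*Proof.* Consider a row or column of length $m$. By a union bound over subsets and signs, the probability that $k$ of its absolute entries exceed $t$ is at most
$$(2em/k)^k\exp[-kt^2/\{2(M+1)\}].$$
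This is at most $e^{-k}$ if $t\ge K$ and $k\ge me^{-c_0t^2}$. Together with the tail bound for single entries, this proves (a). Centering is an orthogonal projection, so it preserves (3.1).

On the rows in (b), each column of $\dot Z$ has covariance $I-\mathbf 1\mathbf 1^\top/n$, which lies between $I/4$ and $I$. Split off $I/4$ and add the remaining Gaussian part to $\dot B$. Part (c) follows from (a), (b) and Chernoff's bound. ∎

The next lemma prescribes three projections of a function on a plane, subject to the moment conditions familiar from tomography. Fix a smooth even probability density $\phi$ supported in $[-0.01,0.01]$.

**Lemma 2.** *There is a smooth function $\Psi$, compactly supported in $(-1,1)^3$, with the following property. For $|x|\le1$, its restriction to the plane $z_1+z_2+z_3=x$ has marginals*
$$\phi(z_1),\qquad\phi(z_2),\qquad\phi(z_3)-x\phi'(z_3).$$
*The plane carries Lebesgue measure in any two of the coordinates.*

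*Proof.* Write $x=z_1+z_2+z_3$ and suppose that $|x|\le1.2$. The function
$$\phi_x(z)=\phi(z-x/3)+(x/3)\phi'(z-x/3)$$
has mass one and mean zero. Hence the marginals of $\phi_x(z_1)\phi_x(z_2)$ have mass one and means $0,0,x$, as do the required marginals.

The $l$th required marginal minus the $l$th current marginal therefore equals $G_l''$. Here $G_l$ is smooth in $(z_l,x)$ and supported within $0.02$ of the segment from $0$ to $x/3$. For each $l$, with $l',l''$ the other indices, add
$$(\partial_l-\partial_{l'})(\partial_l-\partial_{l''})\{2G_l(z_l)\phi(z_{l'}-z_{l''})\}.$$
Both derivatives are tangent to the plane. By integration by parts, this term has $l$th marginal $G_l''$ and its other two marginals vanish. All terms are supported in $[-0.7,0.7]^3$. Finally, multiply by a smooth cutoff in $x$ that equals one on $[-1,1]$ and is supported in $[-1.2,1.2]$. ∎

For a matrix $A$, let $|A|$ be its entrywise absolute value, and let $[A]$ be the largest row or column sum of $|A|$.

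**Lemma 3.** *Let $A_k$ be at most $N$ random matrices of dimensions at most $N$, independent given a $\sigma$-field $\mathcal F$. Suppose that $[A_k]\le N^2$ always, that $\max_k[A_k]\le\tau_1$ w.o.p., and that $[\sum_k\mathbb E(|A_k|\mid\mathcal F)]\le\tau_2$. Then w.o.p.*
$$\Big\|\sum_k\{A_k-\mathbb E(A_k\mid\mathcal F)\}\Big\|\le H\sqrt{\tau_1\tau_2}+H^2\tau_1+N^{-1}.$$

*Proof.* Replace $A_k$ by $A_k\mathbb I([A_k]\le\tau_1)$. W.o.p. this leaves the sum unchanged and, by Markov's inequality, changes its conditional mean by at most $N^{-1}$.

Since $\|A\|\le[A]$, the centered summands now have norm at most $2\tau_1$. Both $\sum\mathbb E(A_kA_k^\top\mid\mathcal F)$ and $\sum\mathbb E(A_k^\top A_k\mid\mathcal F)$ have absolute row sums at most $\tau_1\tau_2$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) bounds the probability of a deviation of norm at least $t$ by
$$2N\exp\{-t^2/(2\tau_1\tau_2+4\tau_1t/3)\}.$$
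Take $t=H\sqrt{\tau_1\tau_2}+H^2\tau_1$. ∎

The next lemma is the main step.

**Lemma 4.** *Let $X=B+Z/2$, where $B$ is deterministic and regular, and let Assumption 1(b) hold. W.o.p., every $Y$ with $\mathcal R(Y)=\mathcal R(X)$ satisfies $\|gY-X\|_\infty\le e^{CL}/N$ for some $g\in\mathcal G$.*

*Proof.* Put
$$\Lambda=e^{3L},\qquad d=\Lambda^{10}e^{2AL},\qquad\epsilon=d/N,$$
where the constant $A$ is chosen in Step 4. The constants before that choice do not depend on $A$.

*Step 1: moderate entries.* Write $u_v=\log|X_v|$, and let $f_v$ be the density of $X_v$. Define
$$\mathcal M=\{v:|B_v|\le\sqrt L\},\qquad V=\{v\in\mathcal M:|u_v|\le1\},\qquad\omega_v=\frac{\mathbb I(v\in V)}{2|X_v|f_v(X_v)}.$$
Then $\omega_v\le\Lambda$. For $v\in\mathcal M$ and bounded $F$,
$$\mathbb E\{\omega_vF(\operatorname{sgn}X_v,u_v)\}=\frac12\sum_{\xi=\pm1}\int_{-1}^1F(\xi,t)\,dt. \tag{S.2}$$
For each fixed bounded function $F$ of one variable, Hoeffding's inequality shows that w.o.p.
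$$\text{every row or column average of }\omega_vF(u_v)\text{ equals }\int_{-1}^1F+O(\eta). \tag{S.3}$$

Also, w.o.p. every two columns $a,b$ have a row $j$ with $|X_{ja}|,|X_{jb}|<1/e$. If $(i,a),(i,b)\in V$, the ranks of the squares give $|Y_{ja}|<|Y_{ia}|$ and $|Y_{jb}|<|Y_{ib}|$. Comparing rows $i$ and $j$ then shows that $Y_{ia}Y_{ib}$ has the sign of $X_{ia}X_{ib}$. After changing row signs, we may assume that $Y$ and $X$ have the same signs on $V$. Put $y_v=\log|Y_v|$ for $v\in V$.

*Step 2: averaging near ties.* For $(i,a)\in V$, $j\ne i$ and $b\ne a$, write $z=(-u_{ib},u_{ja},u_{jb})$ and $\ell=\ell_{ia,jb}(u)$. Define
$$w^\pm_{ia,jb}=\frac{\omega_{ib}\omega_{ja}\omega_{jb}}{d}\{1+\operatorname{sgn}(X_{ia}X_{ib}X_{ja}X_{jb})\}\,\Psi(z)\,\mathbb I\{|\ell|\le\epsilon,\ \pm\Psi(z)\ell>0\},$$
and set $w^\pm=0$ in all other cases. For $h\in\mathbb R^V$, put
$$(T^\pm h)_{ia}=\sum_{j,b}w^\pm_{ia,jb}\,\ell_{ia,jb}(h).$$
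A nonzero weight compares two products of the same sign, so $\ell_{ia,jb}(y)$ has the sign of $\ell_{ia,jb}(u)$. Therefore
$$T^+y\ge0\ge T^-y. \tag{S.4}$$
We omit the superscript when the argument applies to both signs.

Given row $i$ and column $a$, the variables $|w_{ia,jb}|$ are independent. They are bounded by $C\Lambda^3/d$ and have means at most $C\omega_{ib}\omega_{ja}/N$. By (S.3) and Chernoff's bound, w.o.p.
$$\max_{i,a}\sum_{j,b}|w_{ia,jb}|\le C. \tag{S.5}$$

Let $v$ be one of $(i,b),(j,a),(j,b)$, and suppose that the other two lie in $\mathcal M$. We have $z_1+z_2+z_3=u_{ia}-\ell$, and the positive and negative parts of $\Psi$ are Lipschitz. Thus (S.2) and Lemma 2 give, for $(i,a)\in V$,
$$\mathbb E(w_{ia,jb}\mid X_{ia},X_v)=N^{-1}\omega_v\{m_v+O(\epsilon)\}. \tag{S.6}$$
Here $m_v=\phi(u_v)$ for $v=(i,b)$ or $(j,a)$, and $m_v=\phi(u_v)-u_{ia}\phi'(u_v)$ for $v=(j,b)$. The expectation is zero if one of the other two cells is outside $\mathcal M$.

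Define
$$(\bar Th)_{ia}=\sum_{j,b}\big\{\mathbb E(w\mid X_{ia},X_{ib})(h_{ia}+h_{ib})-\mathbb E(w\mid X_{ia},X_{ja})h_{ja}-\mathbb E(w\mid X_{ia},X_{jb})h_{jb}\big\},$$
where $w=w_{ia,jb}$. Also define
$$\operatorname{row}_ih=\frac1p\sum_b\omega_{ib}\phi(u_{ib})h_{ib},\qquad
\operatorname{col}_ah=\frac1n\sum_j\omega_{ja}\phi(u_{ja})h_{ja},$$
$$\operatorname{slope}h=-\frac1N\sum_v\omega_v\phi'(u_v)h_v.$$
By (S.3), (S.6) and regularity, uniformly in $h$ and $(i,a)\in V$,
$$(\bar Th)_{ia}=h_{ia}+\operatorname{row}_ih-\operatorname{col}_ah-\frac1p\sum_b\operatorname{col}_bh-u_{ia}\operatorname{slope}h+O(\eta\|h\|_\infty). \tag{S.7}$$
By (S.5) and (S.7), the matrix $E=T-\bar T$ has absolute row sums at most $C$.

*Step 3: the spectral norm of $E$.* Call $(i,j,a,b)$, with $i\ne j$ and $a\ne b$, a near tie if its four cells lie in $V$ and $|\ell_{ia,jb}(u)|\le\epsilon$. Fix three indices and condition on the two cells they determine. The near tie events for the different values of the fourth index are independent, and each has probability $O(\epsilon)$. Since $\epsilon\max(n,p)\to0$, w.o.p. any three indices extend to at most $\Lambda$ near ties.

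Moreover, integrating $|w_{ia,jb}|$ over any one of $X_{ib},X_{ja},X_{jb}$ gives at most $C\Lambda^2/N$. We can therefore apply Lemma 3, with $\tau_1=C\Lambda^4/d$ and $\tau_2=C\Lambda^2$, to the three parts of $T$ as follows.

The terms in $h_{ia}+h_{ib}$ form a block diagonal matrix with one block for each $i$. Given row $i$, that block is a sum of independent matrices indexed by $j$.

The terms in $h_{ja}$ form one block for each $a$. Given column $a$, that block is a sum of independent matrices indexed by $b$.

For the terms in $h_{jb}$, we use decoupling by random partitions (Vershynin, 2018, Section 6.1). Fix a set $I$ of rows and a set $J$ of columns. Retain only the entries with $(i,a)\in I\times J$ and $(j,b)\in I^c\times J^c$, and apply Lemma 3 twice.

- Given all entries outside $I\times J^c$, the retained matrix is a sum of independent matrices indexed by $(i,b)$. The first application averages out these entries.
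- The resulting matrix has entries bounded by $C\Lambda^2/N$. Given the entries in $I\times J$ and $I^c\times J^c$, it is a sum of independent matrices indexed by $(j,a)$. Each has $[\,\cdot\,]\le C\Lambda^2/\min(n,p)\le\tau_1$. The second application leaves $\mathbb E(w\mid X_{ia},X_{jb})$.

The full deviation is $16$ times the average of the retained deviations over all $(I,J)$. By Markov's inequality, w.o.p. the bounds fail for at most a fraction $N^{-4}$ of these choices, and each retained deviation has norm at most $N^2$.

Combining the three parts, we obtain w.o.p.
$$\|E\|\le\Lambda^4/\sqrt d=\Lambda^{-1}e^{-AL}. \tag{S.8}$$

*Step 4: recovery on $V$.* Write $y_{ia}=\beta u_{ia}+\theta_a+h_{ia}$, choosing $\beta$ and $\theta$ so that $\operatorname{slope}h=0$ and all $\operatorname{col}_ah=0$. This is possible because, by (S.3), the linear system for $(\beta,\theta)$ differs from the identity by $O(\eta)$ in the maximum row sum norm.

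Put $f_{ia}=h_{ia}+\operatorname{row}_ih$. Then $h=Pf$, where
$$(Pf)_{ia}=f_{ia}-\frac{\operatorname{row}_if}{1+\operatorname{row}_i\mathbf 1}.$$
The matrix $P$ has absolute row sums at most $2$, and $\|P\|\le C\Lambda$.

The operators $T^\pm$ annihilate vectors that are constant in each column, and $\|T^\pm u\|_\infty\le C\epsilon$ by (S.5). Hence (S.4) and (S.7) give the entrywise inequality
$$|f|\le t+|E^+Pf|+|E^-Pf|,\qquad t=C|\beta|\epsilon+C\eta\|f\|_\infty.$$
Let $\Phi(x)=\|(|f|-x)_+\|_2$. Split $f$ into its truncation at level $x$ and the remainder. Apply the row sum bounds to the first part and (S.8) to the second. For a constant $C_1$, this gives
$$\Phi(t+C_1x)\le Ce^{-AL}\Phi(x).$$
Iterate $m=\lceil L/A\rceil$ times from $x=0$. Since $e^{-ALm}\le1/N$ and $\Phi(0)\le\sqrt N\|f\|_\infty$,
$$\|f\|_\infty\le(1+C_1)^mt+C^mN^{-1/2}\|f\|_\infty.$$
Choose $A=2\log(1+C_1)/c_0$, so that $(1+C_1)^m\eta\to0$. Absorbing the terms in $\|f\|_\infty$ yields
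$$\|h\|_\infty\le|\beta|\delta_0,\qquad\delta_0=e^{CL}/N\ge\epsilon.$$

W.o.p. the first column has cells of $V$ with values in $[1/2,1]$ and in $[2,e]$. Their order is the same for $y$ as for $u$, so $\beta>0$. Replace $Y_{ia}$ by $\psi_{1/\beta}(e^{-\theta_a}Y_{ia})$. Then $Y_v/X_v=1+O(\delta_0)$ on $V$.

*Step 5: the remaining entries.* W.o.p., for each $(i,a)$ and each sign, there are $j\ne i$ and $b\ne a$ such that $(i,b),(j,a),(j,b)\in\mathcal M$ and
$$X_{ja}\in[1/2,1],\qquad X_{ib}\in W,\qquad0<\pm(X_{ja}X_{jb}/X_{ib}-X_{ia})<\epsilon. \tag{S.9}$$
This holds with $W=[1/(4H),1/(2H)]$, and also with $W=[2,e]$ when $|X_{ia}|\le1/e$.

To see this, condition on row $i$ and column $a$. W.o.p. $|X_{ia}|\le H$, and at least $cN/H$ pairs $(j,b)$ meet all the conditions but the last. The last asks $X_{jb}$ to lie in a subinterval of $[-e,e]$ of length at least $\epsilon/(4H)$. These events are independent, and each has probability at least $c\epsilon/(H\Lambda)$. All of them fail with probability at most $\exp\{-cd/(H^2\Lambda)\}$.

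Let $\Delta=\max\{|Y_v-X_v|:v\in\mathcal M,\ |X_v|\le e\}$. Whenever $Y_{ib}>0$, (S.9) and the equality of ranks imply
$$\pm(Y_{ja}Y_{jb}/Y_{ib}-Y_{ia})>0.$$
For $|X_{ia}|\le1/e$, use $W=[2,e]$. Then $(j,a),(i,b)\in V$ and $0<Y_{ja}/Y_{ib}\le2/3$, so $|Y_{ia}-X_{ia}|\le C\delta_0+2\Delta/3$. Hence $\Delta\le C\delta_0$. The other choice of $W$ now gives $|Y_{ia}-X_{ia}|\le CH^2\delta_0$ for every cell.

None of the events used above depends on $Y$, which completes the proof. ∎

**Lemma 5.** *Suppose that Assumption 1 holds, and let $\delta=e^{C'L}/N$ with $C'$ fixed. W.o.p., every $Y$ with $\|Y-\dot X\|_\infty\le\delta$ satisfies*
$$|\mathcal I_r(Y)-1|\le e^{CL}N^{-r/(2r+1)}.$$

*Proof.* Apply Lemma 1(b) to the first $2n_1$ rows, and condition on $B'$ and the first $n_1$ rows. W.o.p. $B'$ is regular and the denominators of the ratios defining $Q_{\dot X}$ lie in $[2,H]$. The ratios are then independent. Their average distribution function $F$ satisfies
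$$F(0)=0,\qquad F'(0)\ge c,\qquad|F^{(l)}|\le C_lH^l.$$
On $[0,cH^{-2}]$, its inverse $Q$ has $Q'\ge c/H$, and its derivatives up to order $r+1$ are bounded by $H^C$. Thus
$$\log\{Q(t)/t\}=\log\int_0^1Q'(xt)\,dx$$
has $r$th derivative bounded by $H^C$. Its $r$th difference with step $q$ is at most $H^Cq^r$ in absolute value.

By Bernstein's inequality, w.o.p. $Q_{\dot X}(t)$ lies between the two values $Q(t\pm H\sqrt{q/N})$ for $t=q,\dots,(r+1)q$. Also $|Q_Y(t)-Q_{\dot X}(t)|\le CH\delta$. The total error in $\mathcal I_r$ is therefore at most
$$H^C\{q^r+(Nq)^{-1/2}+\delta/q\},$$
which proves the claim. ∎

### S2. Proof of Proposition 1

The definition of $\alpha_i$ gives $\sum_i\alpha_i=0$, $|\alpha_i|\le C\sqrt n$, and
$$\sum_{i\le k_0}\alpha_i=\sum_k\sqrt{\frac{k(n-k)}n}\min\Big(\frac{k_0}k,\frac{n-k_0}{n-k}\Big)\sim c(r_0)n^{3/2},\qquad c(r_0)>0. \tag{S.10}$$
Writing ranks as sums of signs gives
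$$s^*_{ab}=\frac12\sum_{i<j}(\alpha_i-\alpha_j)\operatorname{sgn}(\dot X_{ia}\dot X_{ib}-\dot X_{ja}\dot X_{jb}).$$
Centering at the true mean instead changes an $o_p(1)$ fraction of these signs. After that replacement, the sum has variance $O(n^4)$ and mean
$$\frac n2\,\mathbb E\operatorname{sgn}(U_1-U_2)\sum_{i\le k_0}\alpha_i,$$
where $U_1,U_2$ are independent products of the centered coordinates in the two regimes.

The characteristic function of $U_\nu$ is $\varphi_\nu(t)=(1-2\mathrm i\Sigma_{\nu,ab}t+D_\nu t^2)^{-1/2}$. Its argument is $\theta_\nu/2$, where $\theta_\nu=\arctan\{2\Sigma_{\nu,ab}t/(1+D_\nu t^2)\}$. The inversion formula of Gil-Pelaez (1951) gives
$$\mathbb E\operatorname{sgn}(U_1-U_2)=\frac2\pi\int_0^\infty\operatorname{Im}(\varphi_1\bar\varphi_2)\frac{dt}t.$$
Using $\sin(x/2)=\sin x/\{2\cos(x/2)\}$, we can write this as
$$\frac2\pi\int_0^\infty\frac{|\varphi_1\varphi_2|^3}{\cos\{(\theta_1-\theta_2)/2\}}\Big\{\Sigma_{1,ab}-\Sigma_{2,ab}+t^2D_1D_2\Big(\frac{\Sigma_{1,ab}}{D_1}-\frac{\Sigma_{2,ab}}{D_2}\Big)\Big\}dt.$$
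The first factor in the integrand is positive, continuous and $O\{(1+t)^{-6}\}$, locally uniformly in the blocks. This proves the limit.

The limit is positive when $\Sigma_{1,ab}=\Sigma_{2,ab}>0$ and $D_1<D_2$. By continuity, it stays positive for all nearby blocks with $\Sigma_{1,ab}<\Sigma_{2,ab}$. ∎

### S3. Proof of Theorem 1

*Upper bound.* By Lemma 1, we may apply Lemma 4, with $\kappa/2$ in place of $\kappa$, to the first $\lfloor3n/4\rfloor$ rows and to the last $\lfloor3n/4\rfloor$ rows. This gives transforms $g_1Y$ and $g_2Y$ that are within $e^{CL}/N$ of $\dot X$ on the respective rows.

On the overlap, each column of $\dot X$ has entries in $[1/2,1]$ and in $[2,e]$. By (S.1), $g_1Y$ and $g_2Y$ then agree on the second set of rows to within $CH^2e^{CL}/N$, up to row signs. Adjusting the signs of $g_1$ outside the first set of rows proves the bound.

*Lower bound.* Put $u_v=\log|\dot X_v|$, and work on the event $\|\dot X\|_\infty\le H$. A *comparison* is a set of cells $\{i,j\}\times\{a,b\}$ with $i\ne j$, together with its form $\ell=\ell_{ia,jb}$, taken up to sign. It has two cells if $a=b$ and four otherwise. Distinct comparisons share at most two cells.

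Let
$$m=\Big\lfloor\tfrac12\sqrt{\log\min(n,p)}\Big\rfloor,\qquad e_t=\frac{3^{m-t}}{C_2HN},$$
with $C_2$ chosen below. Grow a tree from the cell $(1,1)$, which has level zero. For each cell $v$ of level $t$, examine the comparisons that contain $v$ and satisfy $|\ell(u)|\le4e_t$, other than the one through which $v$ was added. Declare a *collision* if such a comparison has only two cells, or contains a cell other than $v$ that is already in the tree. Otherwise add its three other cells at level $t+1$.

Suppose that the process ends without a collision. Set $h_{11}=e_0$. Give each added cell of level $t$ the value $\pm e_t$, choosing the signs so that $\ell(h)=0$ on every comparison in the tree. This is possible because $e_t=3e_{t+1}$. Set $h=0$ elsewhere.

If any other comparison meets the tree, and $t$ is the least level that it meets, then $|\ell(h)|\le4e_t<|\ell(u)|$. Thus the matrix $Y_v=\dot X_ve^{h_v}$ has rank array $R$.

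We now show that the process ends without a collision with probability tending to one. Fix a possible subtree with $O(m)$ comparisons, and possibly one additional comparison. In each comparison of the subtree, select one of its three new cells that is outside the additional comparison. Reveal all unselected cells first, and then the selected cells in tree order. Each constraint is then decided by a different newly revealed cell.

Given $B$ and the previously revealed cells, that cell is normal with variance at least $1/4$. A constraint of level $t$ therefore holds, together with the bound $H$ on that cell, with conditional probability at most $CHe_t$. Choose $C_2$ so that this is at most $3^{m-t}/(3N)$.

A path can be extended by one comparison and one cell in at most $3N$ ways. Hence the expected number of paths that reach level $2m+2$ is at most
$$\prod_{t=0}^{2m+1}3^{m-t}=3^{-m-1}\to0.$$
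In such expected counts, any segment of a path contributes a factor of at most $3^{m(m+1)/2}$.

A first collision before that level is witnessed by two paths from the root, which may coincide, and one additional comparison. Given their endpoints, there are at most $\max(n,p)$ choices for that comparison. Summing over the two lengths and the branching point bounds the probability of a collision by
$$Cm^3\,3^{m(m+1)}\max(n,p)\frac{3^m}N=\frac{Cm^33^{m^2+2m}}{\min(n,p)}\to0.$$

The same count shows that the tree has $o_p(n)$ cells. By Lemma 1(c), the first column then has unmoved entries in $[1/2,1]$ and in $[2,e]$, with probability tending to one. Also $|\dot X_{11}|\ge1/H$ with probability tending to one. If $\|gY-\dot X\|_\infty\le t\le H^{-3}$, then (S.1), applied with the unmoved entries, gives
$$e_0/H\le|Y_{11}|-|\dot X_{11}|\le CH^2t.$$
Consequently, $\mathcal D\ge c\,3^m/(H^4N)\ge e^{cL}/N$. ∎

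In the remaining proofs, $\delta=e^{CL}/N$ denotes twice the upper bound in Theorem 1.

### S4. Proof of Theorem 2

By Theorem 1, w.o.p. the selected matrix equals $g\tilde Y$ for some $g\in\mathcal G$ and some $\tilde Y$ with $\|\tilde Y-\dot X\|_\infty\le\delta$. Up to row signs, $\hat S$ is then $\psi_{1/\mathcal I_r(\tilde Y)}(\tilde Y)$ with rescaled columns. Lemmas 5 and 1(c) give the bound in (a). It is smaller than $n^{-1/2}$ by a power of $N$, because $n\le N^{1-\kappa}$ and $1/(2r+1)<\kappa$.

For (b), take $\mu=0$. Part (a) and $\sum_i\alpha_i=0$ give, uniformly in $a,b$,
$$\hat\sigma_a\hat\sigma_b\sum_i\alpha_i\hat S_{ia}\hat S_{ib}=\sum_i\alpha_iX_{ia}X_{ib}-\bar X_a\sum_i\alpha_iX_{ib}-\bar X_b\sum_i\alpha_iX_{ia}+o(n).$$
By Bernstein's inequality and a union bound, with probability tending to one the right side equals
$$(\Sigma_{1,ab}-\Sigma_{2,ab})\sum_{i\le k_0}\alpha_i+O(nL)$$
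for all $a,b$. The claim follows from (S.10). ∎

### S5. Proof of Theorem 3(a)

*Step 1: centering determines the row signs and the power.* By Lemma 5, w.o.p. $S$ is itself an admissible choice for $\check S$, so a choice exists. By Theorem 1 and Lemma 5, w.o.p.
$$\check S_{ia}=\xi_i\lambda_a\psi_\gamma(\tilde Y_{ia}),\qquad\|\tilde Y-\dot X\|_\infty\le\delta,\qquad\gamma\in[1/2,2].$$
For $|x|\le H$ and $|y-x|\le\delta$, we have $|\psi_\gamma(y)-\psi_\gamma(x)|\le C\delta(|x|^{-1/2}+H)$. Round $\gamma$ to a grid of mesh $1/N$ in $[1/2,2]$. Since $\check S$ is centered, every column $x$ of $\dot X$ then satisfies
$$\|x\|_\infty\le H,\qquad\Big|\sum_i\xi_i\psi_\gamma(x_i)\Big|\le C\delta\sum_i(|x_i|^{-1/2}+H). \tag{S.11}$$

Condition on $B$, with $\dot B$ regular, so that the columns are independent. Fix $\xi$ and a grid value $\gamma$. Since $\mathbb E(|x_i|^{-1/2}\mid B)\le C$, the right side of the second inequality in (S.11) is at most $CnH\delta$ with probability $1-o(1)$. We show that a column satisfies (S.11) with probability at most $3/4$ in each of two cases.

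*Case 1: $\xi_i=1$ and $\xi_j=-1$ for some $i,j$.* Write $x_i=t+z$ and $x_j=t-z$. Given $t$ and the other coordinates, $z$ is normal with variance $1/2$. The sum in (S.11) equals $\psi_\gamma(z+t)+\psi_\gamma(z-t)$ plus a constant.

This function is increasing. On the range where $\|x\|_\infty\le H$, it increases by at least $c/\sqrt H$ over any interval of length $1/2$. Since $nH\delta=o(H^{-1/2})$, the admissible values of $z$ lie in an interval of length $1/2$. Such an interval has probability less than $1/2$.

*Case 2: $\xi$ is constant and $|\gamma-1|\ge C_3\sqrt nH\delta$.* Put $\chi(x)=\{\psi_\gamma(x)-x\}/(\gamma-1)$. As $\sum_ix_i=0$, it suffices to bound the probability that
$$\Big|\sum_i\chi(x_i)\Big|\le C\sqrt n/C_3. \tag{S.12}$$
Pair the rows, and condition on the pair means and on any unpaired coordinate. The half-differences $z$ are independent normals with variance $1/2$. With probability $1-o(1)$, at least $cn$ pairs have mean $t\in[2,3]$ and both entries of $\dot B$ bounded by $K$.

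For such a pair, $\chi(t+z)+\chi(t-z)$ is even in $z$. Its second derivative is at least $1/8$ on $[-1,1]$, because $\chi''(x)=\gamma x^{\gamma-2}$ for $x>0$. Its values on $|z|\le1/4$ and on $3/4\le|z|\le1$ therefore differ by at least $1/32$. Both ranges have probability at least $c$.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). If each of $m$ independent variables gives mass at most $1-c$ to every interval of length $t_0$, then their sum gives mass at most $Ct_1/(t_0\sqrt{cm})$ to every interval of length $t_1\ge t_0$. With $t_0=1/40$ and $C_3$ large, (S.12) has probability at most $1/2+o(1)$.

A union bound excludes both cases, except with probability at most $2N\,2^n(3/4)^p$. Thus w.o.p. $\xi$ is constant and $|\gamma-1|\le C\sqrt nH\delta$. By Lemma 1(c),
$$\min_\pm\|\check S\mp S\|_F\le CH^3\sqrt{nN}\,\delta\le e^{CL}/\sqrt p. \tag{S.13}$$

*Step 2: the added noise hides the reconstruction error.* Let $\mathcal K$ denote the second step of the procedure in Section 2.3. Two Gaussian laws with covariance $s^2I$ and means at distance $t$ are within $t/s$ in total variation. By (S.13), the law of $S^{\rm reg}$ is within $e^{CL}/(s\sqrt p)$ of the law of $\mathcal KS$ multiplied by a fair sign.

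*Step 3: the added noise hardly changes the law of $S$.* Given $B$, a column $x$ of $\dot X$ is $N(b,I)$ in the space $\mathbf 1_n^\perp$, with $\|b\|_2^2\le nH^2$ w.o.p. The kernel $\mathcal K$ acts on the direction of $x$ as does the move
$$x'=x\cos\vartheta+\|x\|_2U\sin\vartheta.$$
Here $U$ is a uniform unit vector orthogonal to $x$ and $\mathbf 1_n$, and $\vartheta$ is an independent angle. W.o.p. $\vartheta\le3s$ in all columns, and we condition on these angles.

The move preserves length and is reversible for Lebesgue measure. The density of the law of $x'$ with respect to that of $x$ is therefore $\rho(x)=\mathbb E_U\exp\{b^\top(x'-x)\}$. If $b=0$, then $\rho=1$. Otherwise, let $x_\perp$ be the component of $x$ orthogonal to $b$. A uniform unit vector in dimension $k$ satisfies $\mathbb E e^{w^\top U}\le e^{\|w\|_2^2/(2k)}$, so
$$\rho(x)\le\exp\Big\{-(1-\cos\vartheta)b^\top x+\frac{\tau\|x_\perp\|_2^2}{2(n-2)}\Big\},\qquad\tau=\|b\|_2^2\sin^2\vartheta=o(n).$$
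The variables $b^\top x\sim N(\|b\|_2^2,\|b\|_2^2)$ and $\|x_\perp\|_2^2\sim\chi^2_{n-2}$ are independent. Hence
$$\log\mathbb E\rho^2\le-2(1-\cos\vartheta)\|b\|_2^2+2(1-\cos\vartheta)^2\|b\|_2^2+\tau+\frac{2\tau^2}{n-2}\le Cs^4nH^4.$$
The last inequality uses $\sin^2\vartheta\le2(1-\cos\vartheta)$, which cancels the terms of order $s^2$.

Multiplying over the columns bounds the chi-squared divergence by $\exp(Cs^4NH^4)-1$. Therefore $d_{\rm TV}(\mathcal KS,S)\le CH^2s^2\sqrt N$. Finally,
$$s^2\sqrt N=\frac1{s\sqrt p}=(n/p)^{1/6},$$
which completes the proof. ∎

### S6. Proof of Theorem 3(b)

We use the second moment calculation for spiked Wishart models, as in Perry et al. (2018). Let $v_0=\mathbf 1_n/\sqrt n$. Let $v_1$ be a unit vector orthogonal to $v_0$ that is constant on each half of the sample, and put $\tau=\min(M,1/2)$.

Under $P_0$, take $B=0$. Under $P_1$, let the first column of $B$ be $\sqrt\tau\,Gv_1$ with $G\sim N(0,1)$, and let the other columns be zero. Both laws belong to $\mathcal P$. The statistic $(v_1^\top S_{\cdot1})^2$ converges in law to $\chi_1^2$ under $P_0$ and to $(1+\tau)\chi^2_1$ under $P_1$. Thus the two laws of $S^\pm$ stay apart.

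Under either law, conditioning on one column when $a\ne b$, or factoring the difference of squares when $a=b$, gives
$$\mathbb P(|\dot X_{ia}\dot X_{ib}-\dot X_{ja}\dot X_{jb}|\le t)\le C\sqrt t\qquad(i\ne j).$$
All these gaps therefore exceed $N^{-5}$ with probability tending to one.

Put $\varepsilon=N^{-6}$. Add an independent $N(0,\varepsilon^2v_0v_0^\top)$ vector to each column of $\dot X$, and then multiply the rows by independent fair signs. The resulting matrix $X'$ has rank array $R$ with probability tending to one. It suffices to show that $d_{\rm TV}(X',Z)\to0$ under both laws.

Before the signs are applied, column $a$ has covariance $I+A_a$. Here $A_a=-(1-\varepsilon^2)v_0v_0^\top$, with $\tau v_1v_1^\top$ added for $a=1$ under $P_1$. A Gaussian integration shows that the density of $X'$ with respect to the law of $Z$ has second moment
$$\mathbb E_D\prod_a\det(I-A_aDA_aD)^{-1/2},$$
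where $D$ is diagonal with independent fair signs.

Let $O=(v_k^\top Dv_l)_{k,l=0,1}$. Then $\|O\|\le1$, and $\mathbb P(\|O\|>t)\le8e^{-cnt^2}$ by Hoeffding's inequality. Each matrix $A_aDA_aD$ has at most two nonzero eigenvalues, both of modulus at most $(1-\varepsilon^2)\|O\|^2$. The second moment is therefore at most
$$\mathbb E\{1-(1-\varepsilon^2)\|O\|^2\}^{-p}\le\mathbb Ee^{2p\|O\|^2}+\varepsilon^{-2p}\,\mathbb P(\|O\|>1/2).$$
This tends to one because $p\log N=o(n)$. Hence $d_{\rm TV}(X',Z)\to0$. ∎

## References

Arias-Castro, E. (2017). Some theory for ordinal embedding. *Bernoulli 23*(3), 1663–1693.

Aue, A., S. Hörmann, L. Horváth, and M. Reimherr (2009). Break detection in the covariance structure of multivariate time series models. *The Annals of Statistics 37*(6B), 4046–4087.

Dehling, H., D. Vogel, M. Wendler, and D. Wied (2017). Testing for changes in Kendall's tau. *Econometric Theory 33*(6), 1352–1386.

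Dette, H., G. Pan, and Q. Yang (2022). Estimating a change point in a sequence of very high-dimensional covariance matrices. *Journal of the American Statistical Association 117*(537), 444–454.

Ellenberg, J. S. and L. Jain (2019). Convergence rates for ordinal embedding. *arXiv*:1904.12994.

Gil-Pelaez, J. (1951). Note on the inversion theorem. *Biometrika 38*, 481–482.

Hoff, P. D., X. Niu, and J. A. Wellner (2014). Information bounds for Gaussian copulas. *Bernoulli 20*(2), 604–622.

Kaul, A., H. Zhang, K. Tsampourakis, and G. Michailidis (2023). Inference on the change point under a high dimensional covariance shift. *Journal of Machine Learning Research 24*(168), 1–68.

Klaassen, C. A. J. and J. A. Wellner (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli 3*(1), 55–77.

Kleindessner, M. and U. von Luxburg (2014). Uniqueness of ordinal embedding. In *Proceedings of the Conference on Learning Theory*, 40–67.

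Luce, R. D. and J. W. Tukey (1964). Simultaneous conjoint measurement: a new type of fundamental measurement. *Journal of Mathematical Psychology 1*(1), 1–27.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika 41*(1-2), 100–115.

Perry, A., A. S. Wein, A. S. Bandeira, and A. Moitra (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *The Annals of Statistics 46*(5), 2416–2451.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory of Probability and Its Applications 6*(1), 94–97.

Segers, J., R. van den Akker, and B. J. M. Werker (2014). Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. *The Annals of Statistics 42*(5), 1911–1940.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*(4), 389–434.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

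Wang, D., Y. Yu, and A. Rinaldo (2021). Optimal covariance change point localization in high dimensions. *Bernoulli 27*(1), 554–575.

Xu, C., L. Shu, Y. Chen, and Q. Yang (to appear). A data-adaptive integrated approach to covariance change point detection in high-dimensional settings. *Statistica Sinica*, doi:10.5705/ss.202025.0327.
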